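# How close to Walras can aspiration learning get? Sharp bounds for stay-or-switch rules in Cournot games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Win-stay, lose-switch learning with the market average profit as aspiration level selects the Walrasian outcome when mistakes vanish. We ask how close firms can get when mistakes have probability $\varepsilon$, and whether another aspiration level would do better. We give a lower bound on the long-run loss for any number of firms and every rule that decides when to switch but draws the new quantity uniformly. The distributions attaining it are exactly the large-market rest points of the market-average rule, with ties broken freely.

We evaluate the bound on fine, equally spaced grids. With constant marginal cost and output capped at the Walrasian quantity, output falls short by $\sqrt\varepsilon/(1+\sqrt\varepsilon)$ of its range. In smooth markets with positively sloped marginal cost, the deadweight loss is of order $\varepsilon^{2/3}$ as $\varepsilon\to0$, with an explicit constant. In both classes the market-average rule attains the bound asymptotically, constant included, when there are enough firms. For small $\varepsilon$ we determine how many firms are needed, up to a logarithmic factor.

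**Keywords** Cournot competition · Aspiration learning · Social comparison · Constrained efficiency · Non-vanishing noise

**JEL Classification** C73 · D83 · L13

## 1 Introduction

Simple learning rules can take a Cournot market far from its Nash equilibrium. Imitating the most profitable firm leads to the Walrasian outcome (Vega-Redondo 1997). Aspiring to the average profit across several markets leads to collusion (Dixon 2000; Oechssler 2002).

Fatas, Morales and Jaramillo-Gutiérrez (2024, FMJ hereafter) let each firm aspire to the average profit in its own market. A firm that reaches this level keeps its quantity, and one that does not tries another at random. They prove that only the Walrasian state survives as the mistake probability $\varepsilon$ goes to zero. In their simulations, however, the price settles above marginal cost, at a level that depends on $\varepsilon$.

In this paper we ask whether a better aspiration level could remove that remaining distance. We allow the decision to switch to depend on anything, including demand, costs and the whole history of play. We retain only the mistakes and the uniform draw of the new quantity. There are three results.

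First, we characterize the long-run distributions that such rules can sustain. This bounds the loss for every number of firms. In the triopoly that FMJ simulate, with their $\varepsilon=0.2$, no such rule has a long-run average price below 14.2. The Walrasian price there is 0 and the Cournot price is 30.

Second, the sustainable distributions that maximize total surplus are exactly the large-market rest points of the market-average rule, with ties broken freely. In a steady state, a planner who could tell firms when to search would tell them to search when they earn less than the average.

Third, the actual finite Markov chain reaches the bound on fine, equally spaced grids with many firms. We prove this for every fixed $\varepsilon$ when marginal cost is constant and output is capped at the Walrasian quantity. We also prove it as $\varepsilon\to0$, with sharp constants, both for that class and for smooth markets with positively sloped marginal cost, capped or not. The number of firms required is about $\varepsilon^{-1/2}$ in the first class and $\varepsilon^{-2/3}$ in the second, up to a logarithm. In these markets the FMJ rule cannot be improved to leading order by any change of aspiration level.

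Several ingredients come from earlier work. Morales and Fernandez-de-Cordoba (2012) showed that the Walrasian quantity never earns less than the market average. For a single searcher with fixed payoffs, the link between the optimal threshold and the average return is familiar from McCall (1970) and Charnov (1976). Our static optimization is related to the dual representation of expectiles in Bellini et al. (2014). Large-population approximations at fixed noise are standard (Benaïm and Weibull 2003; Kreindler and Young 2013).

Block et al. (2019) study social comparisons that lead to Nash play. Grinfeld et al. (2015) and Kennerberg and Volkov (2018) study processes that redraw the points farthest from the mean. To our knowledge, neither the bound nor its attainment by a social aspiration level appears in this literature.

Section 2 proves the lower bound and the welfare property. Section 3 contains the convergence theorems. Section 4 treats the laboratory triopoly and imitation, and Sect. 5 concludes. The longest proof is in the Appendix.

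## 2 A lower bound for stay-or-switch rules

There are $n\ge2$ firms with cost function $c$. They choose quantities from a set $S$ of $m\ge2$ points in a compact interval. The price $P(\bar q)$ is a continuous, nonincreasing function of average output. For fixed $n$ this is only notation. When $n$ varies, it means that demand is replicated along with the firms.

Let $\mu_t$ be the empirical distribution of quantities in period $t$. We write $\mu f=\sum_q\mu(q)f(q)$, and $\mu[f;E]$ for the sum restricted to $E$. If $\mu$ has mean $\bar q$, profits and surplus per firm are

$$\pi_\mu(q)=P(\bar q)q-c(q),\qquad W(\mu)=\int^{\bar q}P(z)\,dz-\mu c .$$

The lower limit of integration is immaterial. The function $W$ is concave and its gradient is $\pi_\mu$.

Under a *stay-or-switch rule*, each firm decides after every period whether to keep its quantity. These decisions may be random, correlated and history dependent. A firm that switches draws uniformly from the other $m-1$ quantities. With probability $\varepsilon\in(0,1)$ a *mistake* overrides the decision, and the firm draws uniformly from $S$. Mistakes and the randomizations used in draws are independent of one another, of the decisions and of the past.

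Under the *market-average rule* of FMJ, a firm *wins* and stays if its profit is at least $\mu_t\pi_{\mu_t}$. Otherwise it *loses* and switches.

### 2.1 The distributions that random search can sustain

Under any rule, a firm leaves its quantity with a probability between

$$s_0=\varepsilon(m-1)/m\qquad\text{and}\qquad s_1=1-\varepsilon/m .$$

Given that it leaves, its destination is uniform on the other quantities. Define

$$\kappa=\frac{s_0}{s_1}=\frac{\varepsilon(m-1)}{m-\varepsilon},\qquad \mathcal K=\Big\{\mu:\ \min_q\mu(q)\ge\kappa\max_q\mu(q)\Big\}.$$

Equivalently, $\mathcal K$ consists of the distributions $\mu_s(q)\propto1/s(q)$ with $s\in[s_0,s_1]^S$.

**Proposition 1** *For every $n$, every stay-or-switch rule and every initial state, all limit points of $T^{-1}\sum_{t=1}^T\mathbb E\mu_t$ lie in $\mathcal K$. Consequently*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,W(\mu_t)\le\max_{\mathcal K}W .$$

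*Every element of $\mathcal K$ is the long-run distribution of some stay-or-switch rule.*

*Proof* Let $F_T(q)$ be the expected share of firms leaving $q$ per period, averaged over $T$ periods. Outflow and inflow differ by a telescoping sum, so

$$F_T(q)-\frac1{m-1}\sum_{q'\ne q}F_T(q')=O(1/T).$$

Take a subsequence along which the averaged distributions converge to $\mu$ and $F_T$ converges. The display shows that the limit of $F_T(q)$ is a number $F$ independent of $q$. Then $s_0\mu(q)\le F\le s_1\mu(q')$ for all $q,q'$, so $\mu\in\mathcal K$. The surplus bound follows from Jensen's inequality.

Conversely, given $s\in[s_0,s_1]^S$, let each firm randomize so that it leaves $q$ with probability $s(q)$. It then follows an irreducible chain with stationary distribution $\mu_s$. $\square$

### 2.2 Social aspirations and constrained efficiency

Call $\mu$ a *rest point* of the market-average rule if $\mu=\mu_s$ for some $s\in[s_0,s_1]^S$ with

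$$s(q)=s_0\ \text{ if }\pi_\mu(q)>\mu\pi_\mu,\qquad s(q)=s_1\ \text{ if }\pi_\mu(q)<\mu\pi_\mu .$$

This says that flows balance in a market with a continuum of firms. As is usual for a discontinuous dynamic, any leaving probability in $[s_0,s_1]$ is allowed at an exact tie.

**Proposition 2** *A distribution maximizes $W$ on $\mathcal K$ if and only if it is a rest point of the market-average rule.*

*Proof* Let $\mu=\mu_s$ and $e=\pi_\mu-\mu\pi_\mu$. By concavity, $\mu$ is a maximizer if and only if $\mu'e\le0$ for all $\mu'\in\mathcal K$. This is equivalent to

$$\sum_q e(q)/s'(q)\le0\quad\text{for all }s'\in[s_0,s_1]^S .$$

The sum vanishes at $s'=s$, because $\mu e=0$. So the condition holds exactly when $s$ maximizes the sum, that is, when $s=s_0$ wherever $e>0$ and $s=s_1$ wherever $e<0$. $\square$

Proposition 2 does not say that play approaches a rest point. The aspiration level moves with the state, and a small rise in it can dislodge many nearly optimal firms at once. The next section shows that with enough firms this does not raise the leading-order loss.

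## 3 Convergence theorems

Choose units so that the interval of quantities has length one. Let $S$ consist of $m$ equally spaced points, including both ends, and let $\nu$ be uniform on $S$. Let $w$ be the Walrasian quantity, $P(w)=c'(w)$. We describe a firm by its *gap* $x=w-q$, which ranges over an interval $I$ containing 0, and write $\bar x$ for the mean gap. We consider two classes of markets.

- **Constant-cost markets.** Marginal cost is constant, $P$ is strictly decreasing, and $w$ is the largest quantity, as in the FMJ simulations. The loss is $J(\mu)=\bar x$, which is proportional to the markup if demand is linear. A firm wins if and only if $x\le\bar x$.
- **Convex-cost markets.** The function $P$ is $C^1$, and $c$ is $C^2$ with $c''>0$. The quantity $w$ is either the largest quantity or an interior point of the interval. The loss is the deadweight loss per firm, $J(\mu)=W(\delta_w)-W(\mu)$.

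In both classes $J$ is convex. By Proposition 1, the long-run average loss of every stay-or-switch rule is therefore at least

$$J^*=\min_{\mu\in\mathcal K}J(\mu).$$

The market-average rule defines an irreducible, aperiodic chain. In this section and the Appendix, probabilities and expectations refer to its stationary version.

### 3.1 Fixed noise and a square-root law

**Proposition 3** *Consider a constant-cost market.*

*(i) For all $\varepsilon$ and $m$, $\;J^*\ge\dfrac{\sqrt\kappa}{1+\sqrt\kappa}-\dfrac1{2m}$.*

*(ii) Fix $\varepsilon\in(0,1)$ and let $n,m\to\infty$ at any relative rates. Under the market-average rule, $\bar x_t\to\sqrt\varepsilon/(1+\sqrt\varepsilon)$ in probability. In particular, $\mathbb EJ-J^*\to0$.*

*Proof* (i) Let a density $f$ on $[0,1]$ have mean $g$ and satisfy $\rho a\le f\le a$. Since $\int(g-x)^+f=\int(x-g)^+f$, we have $ag^2/2\ge\rho a(1-g)^2/2$. Thus

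$$g^2/(1-g)^2\ge\rho. \tag{1}$$

Given $\mu\in\mathcal K$, spread the mass of the gap $j/(m-1)$ uniformly over $[j/m,(j+1)/m]$. This raises the mean by at most $1/(2m)$, and (1) applies with $\rho=\kappa$.

(ii) Write $g_t=\bar x_t$, $\ell_t=\mu_t(x>g_t)$ and $r_t=\ell_t+\varepsilon(1-\ell_t)$. Firms move independently given the state. For Lipschitz $\varphi\ge0$, therefore,

$$\mu_{t+1}\varphi=(1-\varepsilon)\,\mu_t[\varphi;x\le g_t]+r_t\int_0^1\varphi+O(1/m)+O_P(n^{-1/2}). \tag{2}$$

By compactness, it suffices to consider a subsequential limit in law of $(\mu_t)_{t\in\mathbb Z}$, in the weak topology. This limit is stationary.

Dropping the restriction $x\le g_t$ in (2) shows that the limit satisfies $\mu_{t+1}\le(1-\varepsilon)\mu_t+\mathrm{Leb}$ for all $t$. Iterating backwards, $\mu_t$ has a density $f_t\le1/\varepsilon$. There is thus no atom at $g_t$, and (2) passes to the limit:

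$$f_{t+1}=(1-\varepsilon)f_t\,\mathbf 1_{[0,g_t]}+r_t .$$

Put $u=\inf_{t\in\mathbb Z}g_t\ge\varepsilon/2$. Iterating this identity backwards shows that $f_t$ is nonincreasing and equals its maximum $a_t$ on $[0,u]$. Also $a_{t+1}=(1-\varepsilon)a_t+r_t$. Since $f_t$ is nonincreasing and has mean $g_t$,

$$\ell_t\,\frac{1-g_t}2\ \ge\ \mu_t(x-g_t)^+=\mu_t(g_t-x)^+\ \ge\ a_t\Big(ug_t-\frac{u^2}2\Big).$$

Together with $1-\ell_t\ge a_tu$, this gives

$$r_t\ge a_t\psi(g_t),\qquad\text{where }\ \psi(g)=\frac{2ug-u^2}{1-g}+\varepsilon u .$$

The function $\psi$ is strictly increasing on $[u,1)$. With $z=u^2/(1-u)^2$, we have $\psi(u)=(1-u)z+u\varepsilon$.

Suppose that $z<\varepsilon$. Then $z<\psi(u)<\varepsilon$, and for every $t$,

$$\frac{\inf f_{t+1}}{\sup f_{t+1}}\ge\frac{r_t}{(1-\varepsilon)a_t+r_t}\ge\frac{\psi(u)}{1-\varepsilon+\psi(u)}\ge\psi(u).$$

By (1), $g_{t+1}^2/(1-g_{t+1})^2\ge\psi(u)>z$ for every $t$. This contradicts the definition of $u$.

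Hence $z\ge\varepsilon$, and

$$a_{t+1}/a_t\ge1-\varepsilon+\psi(g_t)\ge1-\varepsilon+\psi(u)\ge1 .$$

A stationary nondecreasing sequence is almost surely constant, so all these inequalities are equalities. Thus $g_t=u$ and $z=\varepsilon$, as claimed. The last assertion follows from (i), since $\kappa\to\varepsilon$ and $\mathbb EJ\ge J^*$. $\square$

### 3.2 Small noise and the number of firms required

We now treat both classes together. In a convex-cost market set

$$L(x)=c(w-x)-c(w)+c'(w)x,\qquad h(z)=P(w-z)-P(w),$$

and $k=2$, $\lambda=c''(w)/2$, $b=-P'(w)$. In a constant-cost market set $L(x)=x$, $h=0$, $k=1$, $\lambda=1$, $b=0$.

In both cases $L(x)\sim\lambda|x|^k$ and $h(z)=bz+o(z)$ near zero. With $H(z)=\int_0^zh$, which is convex and nonnegative,

$$J(\mu)=\mu L+H(\bar x).$$

A firm wins if and only if $L(x)+h(\bar x)x$ is at most its market average. In a convex-cost market this expression equals $\pi_\mu(w)-\pi_\mu(w-x)$.

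Let $(\sigma,\eta)=(1,\tfrac12)$ if $w$ is the largest quantity (the *capped* case), and $(\sigma,\eta)=(2,0)$ if $w$ is interior. In both cases $\eta=2\eta^2$. Define

$$\Lambda=\int_IL,\qquad B=\frac\lambda{k+1}+\frac{b\eta^2}2,\qquad j(u)=Bu^k+\frac\Lambda{\sigma u}.$$

The minimizer $u_*>0$ of $j$ solves $\sigma kBu_*^{k+1}=\Lambda$, and $j_*=j(u_*)=(k+1)Bu_*^k$. Finally put

$$\theta=\varepsilon^{1/(k+1)},\qquad\Delta=\theta^k=\varepsilon/\theta,\qquad I_u=I\cap[-u\theta,u\theta].$$

Explicitly, $j_*\Delta=\sqrt\varepsilon$ in constant-cost markets, and $j_*\Delta=3\big(B\Lambda^2/(4\sigma^2)\big)^{1/3}\varepsilon^{2/3}$ in convex-cost markets.

**Proposition 4** *Fix a constant-cost or convex-cost market. Let $\varepsilon\to0$, and let $n$ and $m$ vary with $m\theta\to\infty$.*

*(i) The lower bound satisfies $J^*\sim j_*\Delta$.*

*(ii) If $n\Delta/\log(1/\varepsilon)\to\infty$, the market-average rule has $\mathbb EJ/J^*\to1$.*

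*(iii) If $n\Delta\to0$, it has $\mathbb EJ/J^*\to\infty$.*

*Proof* (i) We have $\kappa\sim\varepsilon$ and $\nu(I_u)\sim\sigma u\theta$. Give weight 1 to the grid points in $I_{u_*}$ and weight $\kappa$ to the others, and normalize. The resulting $\mu\in\mathcal K$ has mass asymptotic to $\Delta/(\sigma u_*)$ outside $I_{u_*}$. Hence

$$\mu L/\Delta\to\frac{\lambda u_*^k}{k+1}+\frac{\Lambda}{\sigma u_*}.$$

If $k=2$, also $\bar x/\theta\to\eta u_*$. So $J(\mu)/\Delta\to j_*$.

For the opposite inequality, let $x_0=\eta u_*\theta$ and $D(x)=L(x)+h(x_0)x$. Convexity of $H$ gives, for all $\mu$,

$$J(\mu)\ge\mu D+H(x_0)-x_0h(x_0)=\mu D-\Delta\big(b\eta^2u_*^2/2+o(1)\big).$$

Fix $u<u_*$ and put $G=\Delta(\lambda u^k+b\eta u_*u)$. Then $\nu(D-G)^+\to\Lambda$. A Riemann sum at scale $\theta$ gives

$$\frac{\nu(G-D)^+}{\varepsilon}\to\sigma u\Big(\frac{k\lambda u^k}{k+1}+b\eta^2u_*u\Big)<\sigma kBu_*^{k+1}=\Lambda .$$

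Every $\mu\in\mathcal K$ satisfies $\kappa a\nu\le\mu\le a\nu$ for some $a>0$. So for small $\varepsilon$,

$$\mu D-G\ge a\big[\kappa\,\nu(D-G)^+-\nu(G-D)^+\big]\ge0 .$$

Letting $u\uparrow u_*$ yields $\liminf J^*/\Delta\ge\lambda u_*^k+b\eta u_*^2-b\eta^2u_*^2/2=j_*$.

(ii) See the Appendix.

(iii) Call a state *level* if all firms earn the same profit. Given the quantities of the other firms, at most two values of $q_i$ make the state level. This is clear with constant cost, where all quantities must coincide.

With convex cost, profit at a given price is strictly concave in quantity, so a level state uses at most two quantities. If the other firms already use two, $q_i$ must be one of them. If they all use $q$, then either $q_i=q$ or

$$P(\bar q)=\frac{c(q_i)-c(q)}{q_i-q}.$$

The left side is nonincreasing in $q_i$ and the right side is strictly increasing, so this equation has at most one solution.

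Let $\phi$ be the probability that some firm draws in a given period. No firm draws only if the state is level and there is no mistake. Therefore

$$1-\phi\le(1-\varepsilon)^n\Big(1-\phi+\frac{2\phi}{m-1}\Big).$$

Since $(1-\varepsilon)^{-n}\ge1+n\varepsilon$, we obtain $(1-\phi)n\varepsilon\le2\phi/(m-1)$. Each draw has expected $L$ equal to $\Lambda+o(1)$, so

$$\frac{\mathbb EJ}\Delta\ge\frac{(\Lambda-o(1))\,\phi}{n\Delta}\ge\frac{\Lambda-o(1)}{n\Delta+2/(\theta(m-1))}\to\infty .\qquad\square$$

Two features of this result deserve comment. First, in convex-cost markets there is no restriction on the slope of demand relative to marginal cost. The price feedback does not destroy optimality, however strong it is.

Second, there is no conflict with the theorem of FMJ, which sends $\varepsilon$ to zero on a fixed grid. Proposition 4 concerns grids whose mesh is small relative to $\theta$.

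## 4 The laboratory triopoly and imitation

Apesteguia et al. (2007) and FMJ use three firms, zero cost, price $120-Q$ and $S=\{20,23,30,36,40\}$. FMJ simulate this market with $\varepsilon=0.2$, so $\kappa=1/6$.

The distribution proportional to $(1,1,1,6,6)$ has mean $529/15$. This lies between 30 and 36, so the distribution is a rest point. Surplus increases with mean output here, so by Proposition 2 no element of $\mathcal K$ has a larger mean. Every stay-or-switch rule therefore has a long-run average price of at least

$$120-3\cdot529/15=14.2 .$$

The rule that keeps 36 and 40 and abandons the other quantities attains this value. We do not claim that the market-average rule attains it with three firms.

Imitation escapes the bound because it tells a firm where to go. Suppose that each firm copies the most profitable quantity, which here is the largest one, unless it makes a mistake. Consider the event that some firm plays 40. It is left with probability $0.16^3$ and entered with probability $1-0.96^3$, so it fails with stationary probability below $0.035$. The mean of $S$ is $29.8$, so the average price is

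$$120-3\big(0.8\,\mathbb E\max_iq_i+0.2\cdot29.8\big)<6.12+2.4\cdot20\cdot0.035=7.8 .$$

In any constant-cost market, the same argument bounds the mean gap under imitation by $\varepsilon/2+m\varepsilon^{n-1}$. For $n\ge3$ and $\varepsilon^{-1/2}\ll m\le\varepsilon^{-1}$, this is at most $3\varepsilon/2$. Every stay-or-switch rule leaves a gap of at least $(1-o(1))\sqrt\varepsilon$. So although imitation and social aspirations select the same state in the limit, their distances from it are of different orders.

## 5 Conclusions

The markup that remains under social aspiration learning has a floor set by random search and mistakes. No aspiration level can remove it. In large constant-cost and convex-cost markets with fine grids, comparison with the market average reaches this floor to leading order, although firms know nothing about demand or costs. Doing better requires directing the search, as imitation does.

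Our analysis has limitations. A logarithmic factor separates parts (ii) and (iii) of Proposition 4. Convergence at fixed noise is proved only for constant-cost markets. Markets with constant marginal cost and quantities above the Walrasian one are covered by Propositions 1 and 2, but not by the convergence theorems. Finally, rules that learn where to search, such as Roth–Erev reinforcement, lie outside the class we bound.

## Appendix. Proof of Proposition 4(ii)

We show that firms in $I_u$ almost never lose when $u<u_*$ (Lemma 3), and that nearly all firms lie in $I_u$ when $u$ is close to $u_*$ (Lemma 4). Flow balance then bounds the loss.

**Conventions.** An event is *negligible* if its probability is $o(\varepsilon^N)$ for every $N$. It holds *typically* if its complement is negligible. Put $T=\lceil\varepsilon^{-2}\rceil$. For every $\gamma>0$, the probabilities $e^{-\gamma n\Delta}$ and $nTe^{-\gamma n}$ are negligible. By stationarity, a typical property typically holds throughout $T$ consecutive periods.

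For random quantities, $X=o(Z)$ means that for each fixed $\delta>0$ we typically have $|X|\le\delta Z$. When we argue on an event, this is required only on that event. The small parameter $d>0$ is fixed before $\varepsilon\to0$. Constants in $O(d)$ do not depend on $d$, and $O(d)$ absorbs $o(1)$. We use the standard Chernoff–Hoeffding bounds (Hoeffding 1963).

**Notation.** Put

$$g_t=\mu_tL,\qquad D_t(x)=L(x)+h(\bar x_t)x,\qquad G_t=\mu_tD_t=g_t+h(\bar x_t)\bar x_t .$$

The winners are the firms with gaps in $A_t=\{x\in I:D_t(x)\le G_t\}$. Let $\ell_t$ be the share of losers. Let $R_t$ be the set of firms that draw after period $t$, because they lose or make a mistake, and let $r_t=|R_t|/n$.

Since $m\theta\to\infty$, any draw lands in $[y\theta,y'\theta]\subset I$ with probability $(1+o(1))\theta(y'-y)$, for fixed $y<y'$. Its expected $L$ is $\Lambda+o(1)$.

There is a constant $C_0$ such that $|x|^k/C_0\le L(x)\le C_0|x|^k$, hence $|\bar x_t|^k\le C_0g_t$, and

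$$|x|^k\le g_t/C_0\ \Rightarrow\ D_t(x)\le G_t/2,\qquad\quad x\in A_t\ \Rightarrow\ |x|^k\le C_0g_t. \tag{3}$$

For $k=1$ this is immediate. For $k=2$ it follows from $|h(\bar x_t)|=O(\sqrt{g_t})$ and $g_t\le G_t=O(g_t)$.

Call $u>0$ *safe* if $I_u\subset A_t$ typically.

**Lemma 1** *Fix $v>0$. The following hold typically.*

*(a) $r_t=\ell_t+o(\Delta)$ and $n^{-1}\sum_{i\in R_t}L(x_{i,t+1})=\Lambda r_t+o(r_t+\Delta)$. The share of firms that draw and land in $I_v$ is $o(r_t+\Delta)$.*

*(b) $\mu_t(I\setminus I_v)\ge(1-o(1))\Delta/(\sigma v)$.*

*(c) If $u<v$ is safe and $Y_t=\mu_t(I_u)$, then $\mu_t(I_v\setminus I_u)\le(v-u)/u+o(1)$, and*

$$\mu_t[x;I_u]=\theta\big(\eta uY_t+o(1)\big),\qquad\mu_t[L;I_u]=\Delta\Big(\frac{\lambda u^k}{k+1}Y_t+o(1)\Big).$$

*Proof* (a) The number of mistakes is binomial with mean $n\varepsilon=o(n\Delta)$, so Chernoff's bound gives the first claim. Given the state and the mistakes, the draws are independent. For either of the other two sums, Hoeffding's inequality bounds the probability of a deviation $\delta n(r_t+\Delta)$ by $2e^{-\gamma\delta^2n\Delta}$, for a constant $\gamma>0$.

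(b) In every state, a firm outside $I_v$ enters it with probability at most $\alpha\sim\sigma v\theta$. A firm inside leaves with probability at least $\beta\sim\varepsilon$. Moves are conditionally independent and $\beta\le1-\alpha$. We can therefore couple the firms monotonically with $n$ independent two-state chains having these transition probabilities.

The stationary number of firms outside $I_v$ thus dominates a binomial variable with parameters $n$ and $\beta/(\alpha+\beta)\sim\Delta/(\sigma v)$. Chernoff's bound gives the claim.

(c) Condition on the pattern of mistakes in the $T$ transitions before $t$. Call a draw in this window *eligible* if the same firm makes no later mistake in the window. List the $N$ eligible draws in chronological order, breaking ties by the firm's label. Extend the list to length $nT$ with dummy uniform draws.

Fix $E=[y\theta,y'\theta]\subset I$. Given its predecessors, each entry lands in $E$ with probability $(1+o(1))\theta(y'-y)$. Compare with binomial variables and take a union bound over $i\le nT$. This shows that, simultaneously for all $i$, the number of hits among the first $i$ entries is $i\theta(y'-y)+o(i\theta+n)$.

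Typically all but $o(n)$ firms make a mistake in the window, and the current gap of each such firm is an eligible draw. Conversely, $I_u\subset A_s$ typically holds throughout the window. Then every eligible draw that lands in $I_u$ is the last draw of its firm. With $a=N\theta/n$, we get

$$\mu_t(E)\le a(y'-y)+o(a+1),$$

with equality when $E\subset I_u$. Taking $E=I_u$ gives $a=Y_t/(\sigma u)+o(1)$. The first claim follows, and Riemann sums give the other two. $\square$

**Lemma 2** *There is a constant $C_1$ such that typically*

$$r_t+g_t\le C_1g_{t+1}+o(\Delta). \tag{4}$$

*For fixed $M$, on the event $g_t\le M\Delta$ we typically have*

$$\mu_t[L;I\setminus A_t]\le(\Lambda+o(1))\ell_t+o(\Delta). \tag{5}$$

*Proof* Lemma 1(a) gives $r_t\le2g_{t+1}/\Lambda+o(\Delta)$. Also $g_t\le g_{t+1}+r_t\max L$. These prove (4).

If $g_t\le M\Delta$, then $r_{t-1}$ and $g_{t-1}$ are $O(\Delta)$. By (3), $A_{t-1}\cup A_t\subset I_V$ for a fixed $V$. By Lemma 1(a), the firms in $R_{t-1}$ land outside $I_V$, except for $o(n\Delta)$ of them. Hence $\ell_t\ge r_{t-1}-o(\Delta)$.

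The firms in $R_{t-1}$ contribute at most $\Lambda r_{t-1}+o(\Delta)$ to the left side of (5). Every other loser has its gap in $A_{t-1}$, where $L=O(\Delta)$, so these contribute $O(\Delta)\ell_t$. $\square$

**Lemma 3** *Every $u<u_*$ is safe.*

*Proof* We first show that small values are safe. If $I_v\not\subset A_{t+1}$, then $g_{t+1}\le C_0v^k\Delta$ by (3). By (4), typically $r_t+g_t\le2C_0C_1v^k\Delta$. By (3) again, $A_t\subset I_{C_2v}$ with $C_2$ independent of $v$. Lemma 1(b) then gives $r_t\ge\Delta/(2\sigma C_2v)$. For small $v$ the two bounds on $r_t$ are incompatible, so $v$ is safe.

Let $u_0$ be the supremum of the safe values, and suppose that $u_0<u_*$. Put $u=u_0-d$ and $v=u_0+d$. We argue on the event $I_v\not\subset A_{t+1}$ and show that it is negligible when $d$ is small.

*Step 1: the winning set changes slowly.* By (3) and (4), $g_{t+1}$, $g_t$ and $r_t$ are $O(\Delta)$. Put $y=\bar x_t/\theta$, which is bounded. If $k=2$, then $|\bar x_{t+1}-\bar x_t|\le r_t=o(\theta)$. If $k=1$, then $h=0$ and $b=0$. So for $s\in\{t,t+1\}$ and bounded $z$,

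$$D_s(\theta z)/\Delta=\lambda|z|^k+byz+o(1),\qquad G_s/\Delta=g_s/\Delta+by^2+o(1). \tag{6}$$

Lemma 1(a) gives

$$g_{t+1}=\mu_t[L;A_t]+\Lambda\ell_t+o(\Delta). \tag{7}$$

With (5), this yields $g_{t+1}\ge g_t-o(\Delta)$. Since some point of $I_v$ lies outside $A_{t+1}$,

$$G_t/\Delta-o(1)\le G_{t+1}/\Delta\le\lambda v^k+b|y|v+o(1). \tag{8}$$

*Step 2: $A_t\subset I_{u+O(d)}$.* In the capped case $y\ge0$. In the interior case we may assume $y\ge0$, the other sign being symmetric. By (6) and (8), every $\theta z\in A_t$ has $z\le v+o(1)$. This settles the capped case.

In the interior case, split $y$ according to the location of firms. Losers contribute $O(\ell_t/\theta)=o(1)$. By Lemma 1(c), firms in $I_u$ contribute $o(1)$ and winners to the right of $I_u$ contribute $O(d)$. The remaining winners contribute negatively. Hence $0\le y\le O(d)$, and (6) and (8) give $\lambda z^2\le\lambda v^2+O(d)$ for all $\theta z\in A_t$.

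*Step 3: contradiction.* By Step 2 and Lemma 1(b), $\ell_t/\Delta\ge1/(\sigma u)-O(d)$. By Step 2, Lemma 1(c) and $\ell_t=o(1)$, we have $\mu_t(I_u)\ge1-O(d)$. Therefore

$$\mu_t[L;A_t]/\Delta\ge\frac{\lambda u^k}{k+1}-O(d),$$

and $y=\eta u+O(d)$ if $k=2$. Substituting in (6), (7) and (8),

$$\frac{\lambda u^k}{k+1}+\frac\Lambda{\sigma u}+b\eta^2u^2\le\lambda u^k+b\eta u^2+O(d).$$

Since $\eta=2\eta^2$, this says $\Lambda/(\sigma u)\le kBu^k+O(d)$. That is false for small $d$, because $u_0<u_*$. So the event is negligible and $v>u_0$ is safe, contradicting the definition of $u_0$. $\square$

**Lemma 4** *Let $d$ be small, $u=u_*-d$ and $Y_t=\mu_t(I_u)$. Then typically $Y_t\ge1-O(d)$.*

*Proof* *Step 1: there are enough losers to refill $I_u$.* We show that, for a constant $C_3>0$, typically

$$Y_t\le1-C_3d\quad\Longrightarrow\quad\sigma u\,\ell_t\ge(1+d)\Delta Y_t. \tag{9}$$

Since $G_t$ is the mean of $D_t$,

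$$\mu_t(G_t-D_t)^+=\mu_t(D_t-G_t)^+. \tag{10}$$

Suppose first that $g_t>M\Delta$, where $M\ge C_0u_*^k$. By (3), the left side of (10) is at least $Y_tM\Delta/2$. The right side is at most a fixed multiple of $\ell_t$. So (9) holds if $M$ is a large enough constant.

Now let $g_t\le M\Delta$. Then $A_t\subset I_V$ for a fixed $V$. By Lemma 1(b), $\sigma u\ell_t/\Delta\ge2y_0$ for a constant $y_0>0$. This proves (9) when $Y_t\le y_0$, so assume $Y_t>y_0$. With $y=\bar x_t/\theta$, the expansions (6) hold for $s=t$. Define

$$e_1=G_t/\Delta-\lambda u^k-b|y|u,\qquad e_2=b(1-\eta)u\,(|y|-\eta u).$$

We have $e_1\ge-o(1)$ because $u$ is safe. We also have $e_2\ge-o(1)$. This is trivial if $\eta=0$, and in the capped case Lemma 1(c) gives $y\ge\eta uY_t+u(1-Y_t)-o(1)$.

By Lemma 1(c), the left side of (10), divided by $\Delta$, is at least

$$Y_t\Big(\frac{G_t}\Delta-\frac{\lambda u^k}{k+1}-b\eta uy\Big)-o(1)=Y_t\,(kBu^k+e_1+e_2)-o(1).$$

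By (5), $G_t\ge0$ and $h(\bar x_t)=o(1)$, the right side of (10) is at most $(\Lambda+o(1))\ell_t+o(\Delta)$. Hence

$$\frac{\sigma u\ell_t}\Delta\ge Y_t\Big[\Big(\frac u{u_*}\Big)^{k+1}+\frac{\sigma u}\Lambda(e_1+e_2)\Big]-o(1).$$

If $e_1+e_2$ exceeds a large enough multiple of $d$, the bracket is at least $1+2d$, and (9) follows.

Otherwise $e_1$ and $e_2$ are both $O(d)$. Every $\theta z\in A_t$ then satisfies

$$\lambda|z|^k+byz\le\lambda u^k+b|y|u+O(d).$$

In the capped case $y,z\ge0$. In the interior case $b|y|=e_2/u=O(d)$ and $|z|\le V$. Either way $|z|\le u+O(d)$. Lemma 1(b) gives $\sigma u\ell_t/\Delta\ge1-O(d)$, which implies (9) for large enough $C_3$.

*Step 2: drift.* Call a state *good* if $I_u\subset A_t$ and (9) holds. Put $Z_t=nY_t$ and $y_1=1-C_3d$. From a good state, each firm in $I_u$ leaves it with probability at most $\varepsilon$. The expected number of entrants is

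$$\mathcal I\ge(1-o(1))\,\sigma u\theta\,n\max\{\ell_t,\ \varepsilon(1-Y_t)\}.$$

Define $\xi>0$ by $e^\xi=1+d/4$. Conditional independence gives

$$\mathbb E\big[e^{-\xi(Z_{t+1}-Z_t)}\mid\mu_t\big]\le\exp\big\{-(1-e^{-\xi})(\mathcal I-e^\xi\varepsilon Z_t)\big\}.$$

If $Y_t\le y_1$, then (9) gives $\mathcal I\ge(1+d/2)\varepsilon Z_t$. Also $\mathcal I$ is at least a positive multiple of $n\varepsilon\theta$. So the right side is at most $e^{-\gamma n\varepsilon\theta}$, for some $\gamma=\gamma(d)>0$.

If $Y_t>y_1$, the same inequality gives $\mathbb E[e^{-\xi Z_{t+1}}\mid\mu_t]\le e^{-\xi n(y_1-d)}$ for small $\varepsilon$.

Let $U_t=e^{-\xi Z_t}\mathbf 1\{\text{the states at }0,\dots,t-1\text{ are good}\}$. Then

$$\mathbb EU_{t+1}\le e^{-\gamma n\varepsilon\theta}\,\mathbb EU_t+e^{-\xi n(y_1-d)} .$$

Since $\varepsilon\theta T\to\infty$, we eventually have $\mathbb EU_T\le(T+1)e^{-\xi n(y_1-d)}$. By Markov's inequality,

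$$\Pr(Y_T\le y_1-2d)\le(T+1)e^{-\xi nd}+T\Pr(\text{the state is not good}),$$

which is negligible. $\square$

*Proof of Proposition 4(ii)* Keep $u=u_*-d$. Negligible events contribute $o(\varepsilon)$ to the expectation of any bounded quantity.

By stationarity, the expected share of firms that draw and land in $I_u$ equals the expected share that are in $I_u$ and draw. The first is $(1+o(1))\sigma u\theta\,\mathbb Er_t$. By Lemma 3, the second is at most $(1+o(1))\varepsilon$. Hence

$$\mathbb Er_t\le(1+o(1))\frac{\Delta}{\sigma u}.$$

Stationarity of $g_t$ gives

$$\mathbb E\mu_t[L;I\setminus A_t]\le\mathbb E\,\frac1n\sum_{i\in R_t}L(x_{i,t})=(\Lambda+o(1))\,\mathbb Er_t .$$

This bounds the contribution of losers to $\mathbb Eg_t$. Lemma 1(c) bounds the contribution of $I_u$. Winners outside $I_u$ have $L\le C_0^2g_t$ by (3), and their share is typically $O(d)$ by Lemma 4. They therefore contribute $O(d)\mathbb Eg_t+o(\Delta)$. Adding the three terms and rearranging,

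$$\mathbb Eg_t\le\Delta\Big(\frac{\lambda u^k}{k+1}+\frac\Lambda{\sigma u}+O(d)\Big).$$

If $k=1$, then $J=g_t$. If $k=2$, write $\bar x_t=x'+x''$ with $x'=\mu_t[x;I_u]$. Typically $x'=\theta(\eta u+O(d))$. By the Cauchy–Schwarz inequality, typically

$$(x'')^2\le(1-Y_t)\,C_0g_t=O(d)\,g_t .$$

Since $|h(z)|=O(|z|)$, we have $H(\bar x_t)\le H(x')+O\big(|x'x''|+(x'')^2\big)$. Taking expectations,

$$\mathbb EH(\bar x_t)\le\Delta\big(b\eta^2u^2/2+O(\sqrt d)\big).$$

In both cases $\limsup\mathbb EJ/\Delta\le j(u_*-d)+O(\sqrt d)$. Letting $d\to0$ gives $\limsup\mathbb EJ/\Delta\le j_*$. Proposition 1 and part (i) give $\mathbb EJ\ge J^*\sim j_*\Delta$, which completes the proof. $\square$
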